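# The Spectral K-Way Ratio-Cut Bound, One Part at a Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chan, Schlag, and Zien showed that the ratio-cut cost of any k-way partition of a weighted undirected graph is at least the sum of the k smallest Laplacian eigenvalues. The usual proofs turn the partition into an orthonormal system and then apply or reprove Fan's trace principle. This note gives a proof that omits that stage. One line of computation bounds the cut ratio of a single vertex set, and a second line adds the bound over the parts. Beyond the spectral theorem, the only tool is that the square of a mean is at most the mean of the squares. The proof reorganizes Fan's 1949 argument. It needs fewer ingredients than that argument, but the saving is small.**

***Index Terms*—Multiway partitioning, ratio cut, graph Laplacian, eigenvalue sums, Fan's theorem.**

## I. Introduction

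The ratio-cut metric charges each part of a partition for the edges that leave it, divided by its number of vertices. The main theorem of Chan, Schlag, and Zien [1, Theorem 2] bounds this metric from below by a sum of Laplacian eigenvalues. The usual derivations pass through Fan's principle [2]: the quadratic form of a symmetric matrix, summed over k orthonormal vectors, is at least the sum of the k smallest eigenvalues. They may be grouped by how they prove that principle.

1) *Dimension counting*—The proof in [1] takes a minimal counterexample, changes basis, removes one vector, and contradicts the Courant–Fischer theorem.
2) *Interlacing*—The matrix is compressed to a k-dimensional subspace and the two spectra are compared term by term [3]. See [4] for Laplacians and [5, Sec. 11] for a recent account.
3) *Eigenvector weights*—The orthonormal vectors are expanded in an eigenbasis, and Bessel's inequality limits the weight on each eigenvector [2], [6]. Fan's version, which subtracts the kth eigenvalue from all the others, is the simplest earlier proof known to us.

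All three treat the parts jointly, as an orthonormal system. Here each part is treated alone. The note contains:

1) a lower bound on the cut ratio of one vertex set (Lemma 1);
2) the full theorem of [1], by addition (Theorem 1); and
3) as by-products, the case of equality and Fan's principle for real symmetric matrices.

The proof of the theorem occupies Sections III-A and III-B. Section V says exactly what is saved and what is borrowed.

## II. Problem Formulation

Let $G$ have vertex set $\mathcal V=\{1,\dots,n\}$ and real edge weights $a_{uv}=a_{vu}$, with $a_{uv}=0$ for nonadjacent vertices. Connectedness is not assumed, and the weights may have either sign unless stated otherwise. The *Laplacian* is the symmetric matrix $Q$ given by

$$(Qx)(u)=\sum_{v}a_{uv}\,\bigl(x(u)-x(v)\bigr).$$

By the spectral theorem, $Q$ has an orthonormal basis of real eigenvectors $v_1,\dots,v_n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$.

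For $S\subseteq\mathcal V$, let $E(S)=\sum_{u\in S,\,v\notin S}a_{uv}$ be the weight of the edges leaving $S$. Fix $1\le k\le n$. A *k-way partition* $\mathcal P=\{P_1,\dots,P_k\}$ consists of $k$ disjoint nonempty sets with union $\mathcal V$. Its *ratio-cut cost* is

$$cost(\mathcal P)=\sum_{h=1}^k\frac{E(P_h)}{|P_h|}.$$

For $k=2$, the spectral bound on this cost appears in Hagen and Kahng [7]. For general $k$, Bolla [8] obtained a bound of the same form as that of [1] in a hypergraph setting.

## III. The Spectral K-Way Ratio-Cut Bound

### A. A Bound for a Single Part

Define the *mass* of $v_i$ on a set $S$ by

$$m_i(S)=\sum_{u\in S}v_i(u)^2 .$$

Since $v_i$ is a unit vector, its masses on the parts of a partition add up to 1.

*Lemma 1:* For every nonempty $S\subseteq\mathcal V$,

$$\frac{E(S)}{|S|}\ \ge\ \lambda_k-\sum_{i<k}(\lambda_k-\lambda_i)\,m_i(S). \tag{1}$$

*Proof:* The indicator vector $x$ of $S$ satisfies $x^TQx=E(S)$ and $x^Tx=|S|$. Its coordinates in the eigenbasis are $s_i=\sum_{u\in S}v_i(u)$. The square of a mean is at most the mean of the squares, so $s_i^2\le|S|\,m_i(S)$. Hence

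$$E(S)-\lambda_k|S|=\sum_{i=1}^n(\lambda_i-\lambda_k)\,s_i^2\ \ge\ -|S|\sum_{i<k}(\lambda_k-\lambda_i)\,m_i(S), \tag{2}$$

where the terms with $i\ge k$, which are nonnegative, have been dropped. Divide by $|S|$. □

### B. Relation to K-Way Partitioning

*Theorem 1 ([1, Theorem 2]):* Every k-way partition $\mathcal P$ of $G$ satisfies

$$cost(\mathcal P)\ \ge\ \lambda_1+\dots+\lambda_k .$$

*Proof:* Add (1) over the $k$ parts. The masses of each $v_i$ add up to 1, so

$$cost(\mathcal P)\ \ge\ k\lambda_k-\sum_{i<k}(\lambda_k-\lambda_i)=\lambda_1+\dots+\lambda_k. \qquad\square$$

For $k\ge2$, division by $n(k-1)$ gives the bound on the scaled cost of [1].

### C. The Two-Way Case and the Case of Equality

Suppose that the weights are nonnegative and $k=2$. Then $\lambda_1=0$ and $v_1$ may be taken constant, so $m_1(S)=|S|/n$. Inequality (1) becomes

$$E(S)\ \ge\ \lambda_2\,\frac{|S|\,(n-|S|)}{n},$$

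the classical cut inequality of Alon and Milman [9]. Thus Lemma 1 extends the familiar two-way estimate to every $k$ while remaining a statement about one set.

For arbitrary $k$ and real weights, the proof also shows when the bound is attained.

*Corollary 1:* Equality holds in Theorem 1 if and only if

1) every $v_i$ with $\lambda_i<\lambda_k$ is constant on each part; and
2) every $v_i$ with $\lambda_i>\lambda_k$ sums to zero on each part.

*Proof:* Equality holds exactly when (2) is an equality for every part $S$. This requires $s_i^2=|S|\,m_i(S)$ when $\lambda_i<\lambda_k$, and $s_i=0$ when $\lambda_i>\lambda_k$, and these conditions suffice. The first says that $v_i$ is constant on $S$. □

## IV. From Partitions Back to Embeddings

Theorem 1 did not need Fan's principle. Since [1] also states that principle, as the solution of a quadratic placement problem, we record that it follows from the one-element case of the same computation.

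*Theorem 2 (Fan [2]; [1, Theorem 1]):* Let $M$ be a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Over real $n\times k$ matrices $X$ with $X^TX=I_k$, the minimum of $trace(X^TMX)$ is $\lambda_1+\dots+\lambda_k$. It is attained when the columns of $X$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$.

*Proof:* Complete $X$ to an orthogonal matrix $U$ whose first $k$ columns are those of $X$. The matrix $B=U^TMU$ has the same eigenvalues as $M$. The proof of Lemma 1 applies to $B$, with $x^TBx$ in place of $E(S)$ and with the masses taken from an orthonormal eigenbasis of $B$. Adding (1) over $S=\{1\},\dots,\{k\}$ gives

$$trace(X^TMX)=\sum_{h=1}^k B_{hh}\ \ge\ k\lambda_k-\sum_{i<k}(\lambda_k-\lambda_i)\,m_i(\{1,\dots,k\})\ \ge\ \sum_{i=1}^k\lambda_i ,$$

because each mass is at most 1. For the stated eigenvectors, $X^TMX$ is diagonal with entries $\lambda_1,\dots,\lambda_k$. □

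## V. Comparison With Earlier Proofs

### A. Ingredients

Table I lists what each proof of Theorem 1 uses besides the spectral theorem and the identity $x^TQx=E(S)$.

TABLE I
Ingredients of Four Proofs

| Proof | Object built from the partition | Further tools |
|---|---|---|
| Chan, Schlag, and Zien [1] | orthonormal $n\times k$ matrix | minimal counterexample, change of basis, invariance of the trace, Courant–Fischer |
| Interlacing [3], [5] | $k\times k$ quotient matrix and its spectrum | interlacing theorem, trace as a sum of eigenvalues |
| Fan [2] | orthonormal system of $k$ vectors | shift by $\lambda_k$, Bessel's inequality |
| Section III | none | shift by $\lambda_k$, square of a mean |

The closest competitor is Fan's argument, which in this setting runs as follows. Normalize the indicators of the parts to obtain $r_1,\dots,r_k$, and check that they are orthonormal. Expansion in the eigenbasis gives

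$$r_h^TQr_h\ \ge\ \lambda_k-\sum_{i<k}(\lambda_k-\lambda_i)(v_i^Tr_h)^2. \tag{3}$$

Add over $h$ and apply Bessel's inequality, $\sum_h(v_i^Tr_h)^2\le1$.

The quantities $(v_i^Tr_h)^2$ are not additive in the parts, so orthogonality is needed to control their sum. The masses $m_i(S)$ are additive. Once they appear, no inequality involving two or more parts remains to be proved, and the passage from one part to $k$ parts is plain addition. The intermediate statement (1) is also an explicit bound for each vertex set, whatever is done with the other vertices.

This is the whole of the simplification. Both arguments make two estimates, and the scalar inequality used here, added over the parts, is Bessel's inequality for this particular system. The present proof is therefore more elementary than Fan's, but it is about as long and does not rest on a different principle. A reader who takes Bessel's inequality for granted may reasonably rate the two as equally simple.

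### B. Sources of the Ideas

The shift by $\lambda_k$ is Fan's. Inequality (3) is also the starting point of the averaged variational principle of Harrell and Stubbe [10, (3.1)].

Bounding the energy on a region by the mass that low eigenfunctions place there is the idea behind the Berezin–Li–Yau inequalities [11], [12]. In particular, Lemma 1 can be deduced from the localization inequality $\mathrm{Tr}(\phi H\phi)_-\le \mathrm{Tr}(\phi H_-\phi)$ used in the proof of [13, Lemma 2.1]. Here $H_-$ is the negative part of $H=Q-\lambda_kI$, and $\phi$ is multiplication by the indicator of $S$. That inequality is usually derived from the variational principle for eigenvalue sums, which the direct proof (2) avoids.

Weighting eigenvectors by shifted eigenvalues also underlies the vector partitioning of Alpert, Kahng, and Yao [14]. We have not seen Theorem 1 proved by adding (1) over the parts, and that arrangement is all that is claimed as a contribution.

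## VI. Conclusion

The spectral k-way ratio-cut bound is the sum of $k$ copies of an inequality about a single vertex set. That inequality needs only an eigenbasis and a comparison between a squared mean and a mean square. The resulting proof covers every weighted undirected graph and every $1\le k\le n$, without orthonormal assignment matrices, traces, interlacing, or a minimax theorem.
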